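# Self-Supervised Equivariance from Finitely Many Images: Near-Linear, Quadratic and Cubic Thresholds under Bounded Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant self-supervised methods ask each augmentation to move the features of all training images by a common matrix. Existing guarantees that this produces a group representation either impose the objective on a whole population or prescribe the rotation planes in advance. We study how many images are needed when neither is done. The data have $n$ style factors, augmentations cover only a bounded range, and the encoder is an arbitrary continuous map into $\mathbb R^d$. The images lie in a patch that is small relative to the augmentation range.

For orthogonal predictors, zero loss on $O((n+d)\log^2 d)$ random images almost surely forces the encoder to be an exact orthogonal sum of rotation planes, with angles linear in the factors. The choice of model changes the order of the threshold. At $d=2n+1$, the number of images needed to force exact equivariance is $\widetilde\Theta(n)$ for orthogonal predictors, $\Theta(n^2)$ for linear predictors on a hypersphere, and $\Theta(n^3)$ for unconstrained linear predictors. The logarithmic factor in the first threshold cannot be removed entirely.

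## 1 Introduction

Equivariant self-supervised learning aims to organize factors of variation by making augmentations act linearly on features (Garrido et al., 2023; Gupta et al., 2024). When the objective holds at every point of the data space, composing two augmentations shows that the learned matrices form a group representation. This argument fails on a finite training set, because an augmented view is generally not another training image.

Liu and Zhou address this difficulty in their analysis of cluster-dependent subspace rotational equivariance (CRED). They allow finite training sets and bounded augmentation ranges that do not form a group. Their Corollary 1 shows that two training displacements with an irrational ratio force a learned rotation angle to be linear. Thus finitely many images can determine a function about which only continuity is assumed.

Their result has two restrictions: (i) each factor is assigned a rotation plane by hand, which reduces the problem to one scalar angle; and (ii) the training set must contain pairs differing in exactly one factor. For two or more factors with a joint density, such pairs occur with probability zero. They list automatic subspace configuration and more general feature transformations as future directions.

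We remove both restrictions and ask how many randomly placed images force exact equivariance. The encoder may be chosen after the images are seen, and it ranges over an infinite-dimensional class, so counting its parameters gives no bound. Even for a Fourier encoder, the frequencies are unknown real vectors that can be tuned to the training set.

Our main contributions are:

- We prove that $2n+4d+1$ generic images force every zero-loss encoder to be an exponential polynomial. This count is optimal up to a constant factor.
- We prove that orthogonal predictors produce exact rotation planes from $O((n+d)\log^2d)$ generic images. Zero Mean Overlap on the training set then certifies disentanglement.
- We give upper and lower bounds that separate three standard models (Table 1).

**Table 1:** Number of images needed to force exact equivariance.

| Model | Sufficient for almost every training set | Insufficient for every training set | Order at $d=2n+1$ |
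|---|---|---|---|
| Orthogonal | $O((n+d)\log^2d)$ | $c\,n\sqrt{\log d}$, if $n\ge2$, $d\ge3$ | between $n\sqrt{\log n}$ and $n\log^2n$ |
| Spherical | $(n+1)d+1$ | $n(\lfloor d/2\rfloor-1)$ | $n^2$ |
| Linear | $O(nd+d^3)$ | $\binom{n+3}{3}-1$, if $d\ge 2n+1$ | $n^3$ |

## 2 Related Work

CARE (Gupta et al., 2024) obtains an orthogonal group action from zero population loss when augmentations are closed under composition. Schmidt et al. (2025) identify general linear representations from a population contrastive objective. Other identifiability results for self-supervised learning also assume population optimality or near-optimality (Zimmermann et al., 2021; Klindt et al., 2026). The closest finite-data result is the scalar theorem of Liu and Zhou discussed above.

Montel-type theorems characterize exponential polynomials through finitely many translations. Almira (2020) assumes relations along arithmetic progressions that hold on all of $\mathbb R^n$. Our points contain no progressions, and our relations hold only on a box. Derandomized homomorphism tests also restrict one argument to a small set (Shpilka & Wigderson, 2006; Mittal & Roy, 2024). They concern group-valued or matrix-valued functions on an entire finite group.

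Solutions of convolution systems in several variables need not be limits of exponential-polynomial solutions (Gurevich, 1975). Positive results use lower bounds on the Fourier transforms of the equations (Kelleher & Taylor, 1972; Berenstein & Yger, 1986). Our Lemma 5 is a local result of this kind. It uses Hörmander's (1967) Koszul method in the notation of Andersson (2004). Other borrowed ideas are credited where they are used.

## 3 Preliminaries

We work within one semantic cluster. Observations are $x=\varphi(z)$, with style coordinates $z\in\mathbb R^n$ and an unknown map $\varphi$. Cyclic factors are lifted to real coordinates. For a feature extractor $f$, we call $F=f\circ\varphi$ the **encoder**. Write $Q_r=(-r,r)^n$.

**Augmentations.** As in CRED, the $n$ augmentation families are applied individually or in composition, and act by $\varphi(z)\mapsto\varphi(z+t)$. Family $a$ moves coordinate $a$. After rescaling coordinates, the displacement $t$ ranges over $Q_R$. The learner need not know how $t$ depends on the recorded augmentation parameters.

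**Training images.** The training latents $S=(s_1,\dots,s_N)$ lie in the patch $Q_\eta$. Conclusions hold on a box $Q'$ containing all views of half the maximal strength:

$$\eta=\frac{R}{8n+4},\qquad Q'=Q_{R/2+\eta}.\tag{1}$$

We assume only that $F:Q_{R+\eta}\to\mathbb R^d$ is continuous. Corollary 3 treats images outside the patch.

**Exponential polynomials.** An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(z)e^{i\lambda\cdot z}$, with polynomials $p_\lambda$ and $\lambda\in\mathbb C^n$. Its *order* is the dimension of the span of its translates, or equivalently of its derivatives of all orders. It is a *trigonometric polynomial* if every $p_\lambda$ is constant and every $\lambda$ is real.

## 4 Equivariance on a Finite Training Set

A **predictor** assigns a real $d\times d$ matrix $M(t)$ to each augmentation. We assume neither continuity nor a composition law. With $t$ uniform on $Q_R$, the training objective is

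$$\mathcal L(F,M)=\mathbb E_t\,\frac1N\sum_{j=1}^N\|F(s_j+t)-M(t)F(s_j)\|^2 .$$

We say that $(F,M)$ has **zero loss** if

$$F(s_j+t)=M(t)F(s_j)\qquad\text{for all }t\in Q_R,\ j\le N.\tag{2}$$

The set of $t$ admitting such a matrix, or such an orthogonal matrix, is closed in $Q_R$. Hence $\mathcal L=0$ gives (2) after changing $M$ on a null set.

We compare three nested models.

- **Orthogonal.** Every $M(t)$ is orthogonal. Such a predictor exists exactly when augmentations preserve the inner products between training features, which is CARE's equivariance objective.
- **Spherical.** The matrices are arbitrary, and $\|F\|$ is constant on $Q'$.
- **Linear.** There is no constraint beyond (2).

**Definition 1 (Exact Equivariance).** *The encoder is exactly equivariant if it agrees on $Q'$ with an analytic map $\widetilde F:\mathbb R^n\to\mathbb R^d$ such that*

$$\widetilde F(z+t)=\rho(t)\widetilde F(z)\qquad\text{for all }z,t\in\mathbb R^n\tag{3}$$

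*for a continuous homomorphism $\rho:\mathbb R^n\to\mathrm{GL}(d)$.*

Below, "almost every $S$" excludes one Lebesgue-null set that does not depend on $F$ or $M$. The conclusions therefore hold with probability one for latents drawn from any density on the patch, whatever training procedure reaches zero loss.

## 5 Theoretical Results

All proofs are in Appendix A.

### 5.1 Finite-Dimensional Structure

**Theorem 1 (Exponential Structure).** *Let $N>2n+4d$. For almost every $S$, every zero-loss encoder agrees on $Q'$ with a vector of exponential polynomials. If $N<n+d$, this conclusion fails for every $S$.*

The encoder is therefore a linear image of an exactly equivariant map of finite, possibly larger, dimension. The remaining question is how many images rule out the extra dimensions.

### 5.2 Rotation Planes under Orthogonal Predictors

**Theorem 2 (Emergence of Rotation Planes).** *Let $d\ge2$ and*

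$$N>2(n+3d)(1+8\ln d)\lceil\log_2d\rceil.\tag{4}$$

*For almost every $S$, every zero-loss encoder in the orthogonal model satisfies*

$$HF(z)=\big(r_1\cos(\lambda_1\!\cdot z),\,r_1\sin(\lambda_1\!\cdot z),\,\dots,\,r_m\cos(\lambda_m\!\cdot z),\,r_m\sin(\lambda_m\!\cdot z),\,b\big)\tag{5}$$

*on $Q'$, for some $H\in\mathrm O(d)$, $m\le d/2$, radii $r_k>0$, nonzero $\lambda_k\in\mathbb R^n$, and $b\in\mathbb R^{d-2m}$. In particular, $F$ is exactly equivariant.*

CRED builds an aligning matrix, orthogonal planes, constant radii and a constant residual into its model. Theorem 2 derives all four from the preservation of inner products on the training set.

The main step shows that no nonzero trigonometric polynomial with $d$ terms vanishes on all differences $s_j-s_k$. Such a polynomial has about $nd$ free parameters, so direct counting would require about $nd$ images. We instead show that some partial sum, with frequencies in half as many dimensions, vanishes on nearly as many differences. Iterating leaves a single exponential, which has no zeros.

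The Mean Overlap metric of Liu and Zhou is zero when distinct augmentation families change disjoint sets of feature coordinates.

**Corollary 1 (Disentanglement).** *In the setting of Theorem 2:*

1. *If $F$ is injective on some nonempty open subset of $Q'$, the unwrapped plane angles are an injective linear function of $z$.*
2. *If Mean Overlap is zero on the training images, in any fixed orthonormal feature coordinates, then each plane in (5) responds to exactly one augmentation family.*

*If both conditions hold and $d\le2n+1$, every family has exactly one plane.*

**Corollary 2 (Small Loss).** *Assume (4). For almost every $S$ and all $L,\gamma>0$, there is $\delta>0$ with the following property. Every unit-norm $L$-Lipschitz encoder with loss at most $\delta$ under an orthogonal predictor is uniformly $\gamma$-close on $Q'$ to an encoder of the form (5).*

### 5.3 General Linear Predictors

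**Theorem 3 (Exact Equivariance).** *Suppose that either*

1. *the model is spherical and $N>(n+1)d$; or*
2. *the model is linear and $N>\binom{d+3}{3}+(n+1)(d+1)$.*

*For almost every $S$, every zero-loss encoder is exactly equivariant. Moreover, $M(t)=\rho(t)$ on $\operatorname{span}\widetilde F(\mathbb R^n)$ for all $t\in Q_{R/2}$.*

One patch then determines the encoder throughout a connected cluster. Call two latents *adjacent* if $s+t=s'+t'$ for some $t,t'\in Q_{R/2}$.

**Corollary 3 (Extension through Connectivity).** *In the setting of Theorem 3, suppose every $M(t)$ is invertible and (2) also holds for further training images at arbitrary locations. Then $F=\widetilde F$ on $s+Q_{R/2}$ for every training latent $s$ joined to $S$ by a chain of adjacent training latents.*

### 5.4 Lower Bounds

**Theorem 4 (Spurious Solutions).** *In each case below, every training set $S$ admits an analytic zero-loss encoder that is not exactly equivariant.*

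1. *Orthogonal model: $N\le k\lfloor n/2\rfloor$ for an integer $k\ge2$ with $3^{k(k-1)/2}\le d$.*
2. *Spherical model: $N\le n(\lfloor d/2\rfloor-1)$.*
3. *Linear model: $N<\binom{n+3}{3}$ and $d\ge2n+1$.*

Theorems 2–4 give Table 1. The dimension $d=2n+1$ is the one CRED uses on its synthetic benchmarks.

The separation does not depend on collapse. Appending $n$ ordinary rotation planes with small generic frequencies makes each counterexample injective on $Q_{R+\eta}$. The same three orders therefore hold for injective encoders at $d=4n+1$.

## 6 Limitations and Future Directions

Our bounds count source images, each seen under all augmentations in a box. They concern commuting style changes within one cluster and say nothing about unseen content. Bounded ranges of noncommuting augmentations are not covered.

The patch is $8n+4$ times narrower than the augmentation range, and we do not know the best factor. The orthogonal threshold is determined only up to logarithms when $d=O(n)$, and the gap is larger when $d\gg n$. Corollary 2 gives no rate.

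## 7 Conclusion

Finitely many generic images and bounded augmentations force an arbitrary continuous encoder to be exactly equivariant. With orthogonal predictors, rotation planes arise without being prescribed. At the feature dimension used by CRED, this takes nearly linearly many images, while the spherical and linear models take quadratically and cubically many.

## References

J. M. Almira. On Popoviciu-Ionescu functional equation in one and several variables. arXiv:2001.01951, 2020.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

M. Andersson. Residue currents and ideals of holomorphic functions. *Bull. Sci. Math.*, 128, 2004.

C. A. Berenstein and A. Yger. Ideals generated by exponential-polynomials. *Adv. Math.*, 60, 1986.

A. Bernardi and K. Ranestad. On the cactus rank of cubic forms. *J. Symbolic Comput.*, 50, 2013.

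S.-S. Chern and N. H. Kuiper. Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. *Ann. of Math.*, 56, 1952.

M. Dajczer and R. Tojeiro. *Submanifold Theory: Beyond an Introduction*. Springer, 2019.

Q. Garrido, L. Najman, and Y. LeCun. Self-supervised learning of split invariant equivariant representations. *ICML*, 2023.

S. Gupta, J. Robinson, D. Lim, S. Villar, and S. Jegelka. Structuring representation geometry with rotationally equivariant contrastive learning. *ICLR*, 2024.

D. I. Gurevich. Counterexamples to a problem of L. Schwartz. *Funct. Anal. Appl.*, 9, 1975.

L. Hörmander. Generators for some rings of analytic functions. *Bull. Amer. Math. Soc.*, 73, 1967.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

J. J. Kelleher and B. A. Taylor. Closed ideals in locally convex algebras of analytic functions. *J. Reine Angew. Math.*, 255, 1972.

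D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

J. Liu and Z. Zhou. Self-supervised disentanglement via cluster-dependent subspace rotational equivariance. Manuscript.

T. Mittal and S. Roy. Derandomized non-abelian homomorphism testing in low soundness regime. arXiv:2405.18998, 2024.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

T. Schmidt, S. Schneider, and M. Bethge. Equivariance by contrast: Identifiable equivariant embeddings from unlabeled finite group actions. *NeurIPS*, 2025.

A. Shpilka and A. Wigderson. Derandomizing homomorphism testing in general groups. *SIAM J. Comput.*, 36, 2006.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.

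R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

## A Theoretical Analysis and Proofs

Appendix A.1 collects standard tools. Appendices A.2–A.5 prove Theorems 1–4, each followed by its corollaries.

### A.1 Preliminaries

Let $\mathcal F$ be the complex span of the coordinate functions of $F$. Put

$$\operatorname{ev}(h)=(h(s_j))_{j\le N},\qquad V=\operatorname{ev}(\mathcal F)\subset\mathbb C^N,$$

so that $\dim V\le d$. Call $h$ a **solution on $Q$** if

$$(h(s_j+t))_{j\le N}\in V\qquad\text{for all }t\in Q.\tag{6}$$

By (2), every element of $\mathcal F$ is a solution on $Q_R$. The exponential solutions are indexed by

$$Z_V=\{\zeta\in\mathbb C^n:e(\zeta)\in V\},\qquad e(\zeta)=(e^{i\zeta\cdot s_j})_{j\le N}.$$

An analytic map $\widetilde F$ satisfies (3) for some $\rho$ if and only if its coordinate span is translation invariant. For the "if" direction, invariance makes $\widetilde F(z)\mapsto\widetilde F(z+t)$ a well-defined linear map on $\operatorname{span}\widetilde F(\mathbb R^n)$. Extend it by the identity on a complement.

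**Lemma 1 (Analytic sections).** *Let $\mathcal X$ be a real-analytic subset of an open set in $\mathbb R^a\times\mathbb R^b$. If its projection to $\mathbb R^a$ is not null, then $\mathcal X$ contains the graph of an analytic map on a nonempty open subset of $\mathbb R^a$.*

*Proof.* A real-analytic set is a countable union of analytic submanifolds. One of them has a non-null projection. By Sard's theorem, that projection is a submersion at some point, where it has a local section. □

The next lemma is a version of the parameter counts of Sontag (2002) and Amir et al. (2023).

**Lemma 2 (Parameter count).** *Let $\Theta\subset\mathbb C^p$ be open. Let $g$ be holomorphic on $\Theta\times\mathbb C^n$, with $g(\theta,\cdot)\not\equiv0$ for every $\theta$. If $N>p$, then for almost every real $S$, no $g(\theta,\cdot)$ vanishes on $S$.*

*Proof.* Otherwise Lemma 1 gives an analytic map $\theta(S)$ with $g(\theta(S),s_j)=0$ for all $j$. The map and these identities extend to a complex neighborhood. Some local fiber of $\theta$ is a complex manifold of dimension at least $nN-p$. It lies in a product of $N$ hypersurfaces, which has dimension $(n-1)N$. Thus $N\le p$. □

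**Lemma 3 (Bounded exponential polynomials).** *An exponential polynomial bounded on $\mathbb R^n$ is a trigonometric polynomial.*

*Proof.* Translations act isometrically, in the supremum norm, on the finite-dimensional span of its translates. A bounded commutative matrix group is simultaneously diagonalizable with unimodular eigenvalues. The common eigenfunctions are multiples of $e^{i\lambda\cdot z}$ with $\lambda$ real. □

### A.2 Proof of Theorem 1

**Setup.** Call $S$ **$d$-spread** if, for every nonzero $y\in\mathbb R^n$, the numbers $y\cdot s_j$ take at least $d+1$ values. If $N\ge n+d$, this holds outside a proper algebraic set. Indeed, any partition into at most $d$ classes leaves at least $n$ points after one representative is removed from each class. The differences between these points and their representatives generically span $\mathbb R^n$.

Let $V\subset\mathbb C^N$ be any subspace of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $P(\zeta)=\Pi e(\zeta)$. The zero set of $P$ is $Z_V$. Write $y=\operatorname{Im}\zeta$, and let $|y|$ denote its $\ell^1$ norm.

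**Lemma 4 (Small values).** *Suppose $S$ is $d$-spread, and let $\eta$ be any bound on the $\|s_j\|_\infty$.*

1. *There are $c,Y>0$ such that $\|P(\zeta)\|\ge ce^{-\eta|y|}$ whenever $|y|\ge Y$.*
2. *The set $Z_V$ is discrete.*
3. *For all small $\varepsilon>0$, every component of $\mathcal B_\varepsilon=\{|y|<Y,\ \|P\|<\varepsilon\}$ has diameter at most $1$.*

*Proof.* We prove 1 and 2 for every $P_D=\Pi De$, where $D$ is a diagonal unitary matrix.

By compactness of the unit sphere, there is $\gamma>0$ such that each $y\ne0$ admits a set $I$ of $d+1$ indices whose values $y\cdot s_j$ are pairwise $\gamma|y|$-separated. For each of the finitely many $I$, fix a nonzero linear relation $\sum_{j\in I}b_jv_j=0$ valid on $V$.

Evaluate this linear form at $De(\zeta)$. Its terms have moduli $|b_j|e^{-y\cdot s_j}$. For large $|y|$, one nonzero term exceeds twice the sum of the others. The value is therefore at least a constant times $e^{-\eta|y|}$. It is also at most $\|b\|\|P_D(\zeta)\|$. This proves 1.

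The zeros of $P_D$ thus form a closed analytic set in the tube $|y|\le Y$. The function $\exp(-\sum_a\zeta_a^2)$ never vanishes and tends to zero at infinity in this tube. Its modulus attains a maximum on each irreducible component of the zero set, so it is constant there. Each component is consequently compact, and hence a point. This proves 2.

If 3 fails, there are $\varepsilon_k\to0$ and paths in $\mathcal B_{\varepsilon_k}$ that start at points $\zeta_k$ and stop on first reaching distance $1$ from them. Translate each path by $-\operatorname{Re}\zeta_k$. This replaces $P$ by some $P_{D_k}$ and puts all the paths in one compact set. Along a subsequence, $D_k\to D$ and the paths converge in Hausdorff distance. The limit is a connected set of zeros of $P_D$ with diameter at least $1$, contradicting 2. □

**Lemma 5 (Local synthesis).** *Suppose $S\subset Q_\eta$ is $d$-spread and $Z_V$ is finite. Every continuous function $h$ on $Q_{R+\eta}$ that is a solution on $Q_R$ agrees on $Q'$ with an exponential polynomial. That exponential polynomial is a solution on $\mathbb R^n$.*

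*Proof.* Fix a coordinate $a$. By the local Nullstellensatz, for large $m$ the polynomial

$$q(\zeta)=\prod_{\lambda\in Z_V}(\zeta_a-\lambda_a)^m$$

belongs locally everywhere to the ideal generated by $P_1,\dots,P_N$. By Cartan's Theorem B, $q=\sum_jA_jP_j$ for some entire functions $A_j$. Their growth is uncontrolled. We will replace this identity by approximate identities with controlled growth, and deduce $q(-i\partial)h=0$ on $Q'$.

*(i) The Koszul complex.* Consider forms in the anticommuting generators $\xi_1,\dots,\xi_N,d\bar\zeta_1,\dots,d\bar\zeta_n$. A form has *excess* $p$ if each term has $p$ more factors $\xi$ than factors $d\bar\zeta$. Let $\delta$ be the antiderivation that sends $\xi_j$ to $P_j$ and annihilates functions and the $d\bar\zeta$. Then $\nabla=\delta-\bar\partial$ is an antiderivation, lowers excess by one, and satisfies $\nabla^2=0$.

Off $Z_V$, define

$$\sigma=\frac{\sum_j\overline{P_j}\,\xi_j}{\|P\|^2},\qquad u=\sigma\wedge\sum_{k=0}^n(\bar\partial\sigma)^k.$$

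Since $\nabla\sigma=1-\bar\partial\sigma$ and $(\bar\partial\sigma)^{n+1}=0$, we have $\nabla u=1$. For a smooth function $\chi$ that is locally constant near $Z_V$, put $g_\chi=\chi-\bar\partial\chi\wedge u$. Then $\nabla g_\chi=0$. If $\chi=1$ near $Z_V$, then also $\nabla((1-\chi)u)=1-g_\chi$.

*(ii) Descent to entire functions.* For $\tau,\ell\ge0$, let

$$\|\alpha\|_{\tau,\ell}^2=\int_{\mathbb C^n}\|\alpha\|^2e^{-2\tau|y|}(1+\|\zeta\|^2)^{-\ell}.$$

The function $2\tau|y|+\ell\ln(1+\|\zeta\|^2)$ is plurisubharmonic. Hörmander (1990, Theorem 4.4.2) therefore gives the following statement. A $\bar\partial$-closed $(0,k)$-form $\alpha$ of finite norm, with $k\ge1$, equals $\bar\partial\beta$ for some $\beta$ with $\|\beta\|_{\tau,\ell+2}\le C\|\alpha\|_{\tau,\ell}$.

Suppose now that $\alpha$ has excess $p$ and finite norm, and that $\nabla\alpha$ contains no $d\bar\zeta$. Its part $\alpha_k$ of highest $d\bar\zeta$-degree $k$ is $\bar\partial$-closed. If $k\ge1$, solve $\bar\partial\beta=-\alpha_k$ coefficientwise and replace $\alpha$ by $\alpha-\nabla\beta$. This lowers $k$ and preserves $\nabla\alpha$. Since $\|P\|\le Ce^{\eta|y|}$, it changes the norm indices by $(\eta,2)$.

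After at most $n$ steps, we obtain a form $\beta$ of excess $p+1$ such that $\alpha-\nabla\beta$ contains no $d\bar\zeta$ and has entire coefficients. Moreover,

$$\|\beta\|_{\tau+n\eta,\ell+2n}+\|\alpha-\nabla\beta\|_{\tau+n\eta,\ell+2n}\le C\|\alpha\|_{\tau,\ell}.\tag{7}$$

*(iii) Cutoffs.* Choose $\varepsilon<ce^{-\eta Y}$ as in Lemma 4. Take a smooth function $\psi$ equal to $1$ on $[0,\varepsilon/3]$ and to $0$ on $[2\varepsilon/3,\infty)$. Set $\chi=\psi(\|P\|)$ for $|y|<Y$, and $\chi=0$ elsewhere. Then $\chi$ is smooth, has bounded gradient, is supported in $\mathcal B_\varepsilon$, and equals $1$ near $Z_V$.

On the support of $1-\chi$ we have $\|P\|\ge c'e^{-\eta|y|}$. Hence, on that set,

$$\|\sigma\|\le Ce^{\eta|y|},\qquad\|\bar\partial\sigma\|\le Ce^{3\eta|y|},\qquad\|u\|\le Ce^{(3n+1)\eta|y|}.$$

Let $\chi_T$ equal $\chi$ on the components of $\mathcal B_\varepsilon$ that meet $\{\|\zeta\|\le T\}$, and zero elsewhere. It is smooth, and Lemma 4 makes its support compact. With $A=\sum_jA_j\xi_j$, define

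$$\alpha_T=q\,g_{\chi-\chi_T},\qquad v_T=q(1-\chi)u+A\wedge g_{\chi_T}.$$

Since $\nabla A=q$, step (i) gives $q=\alpha_T+\nabla v_T$ and $\nabla\alpha_T=0$.

The form $\alpha_T$ vanishes for $\|\zeta\|<T$ and is bounded by $C|q|$, uniformly in $T$. For a fixed large $\ell$, it follows that $\|\alpha_T\|_{0,\ell}\to0$. Also $\|v_T\|_{(3n+1)\eta,\ell}<\infty$ for each $T$.

Apply (ii) to $\alpha_T$. This gives entire functions $f_T=\alpha_T-\nabla\beta_T$ with $\|f_T\|_{n\eta,\ell+2n}\to0$. Since $q-f_T=\nabla(v_T+\beta_T)$, we may apply (ii) to $v_T+\beta_T$. We obtain entire functions $A_{T,j}$ with

$$q=f_T+\sum_jA_{T,j}P_j,\qquad\|A_{T,j}\|_{(4n+1)\eta,\ell+4n}<\infty.\tag{8}$$

*(iv) Return to latent space.* By the mean value inequality, an entire function $f$ satisfies $|f(\zeta)|\le C\|f\|_{\tau,\ell}(1+\|\zeta\|)^\ell e^{\tau|y|}$. If this norm is finite, the Paley–Wiener–Schwartz theorem gives a distribution $\check f$, supported in $\overline{Q_\tau}$, with $\langle\check f,e^{i\zeta\cdot z}\rangle=f(\zeta)$.

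First let $h$ be a smooth solution on a neighborhood of $\overline{Q_{(4n+1)\eta}}$. The distribution $\check P_j$ is a combination of point masses on $S$, and (6) says that it annihilates $h(\cdot+t)$. Thus $\langle\check A_{T,j}*\check P_j,h\rangle=0$, and (8) gives

$$q(-i\partial)h(0)=\langle\check f_T,h\rangle.$$

The right side tends to zero, because the supports stay in a fixed box and $|f_T(x)|\le o(1)(1+\|x\|)^{\ell+2n}$ on $\mathbb R^n$.

For continuous $h$, apply this to translates of its mollifications. By (1), $R/2+\eta+(4n+1)\eta=R$, so $q(-i\partial)h=0$ on $Q'$ in the sense of distributions.

We have obtained a nontrivial constant-coefficient ordinary differential equation in each variable. On a box, their common solutions are sums of products of one-variable exponential polynomials. Finally, this exponential polynomial satisfies (6) on $Q_{R/2}$, and hence everywhere by analyticity. □

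**Lemma 6 (Finitely many frequencies).** *If $N>2n+4d$, then for almost every $S$, the set $Z_V$ is finite for every subspace $V$ of dimension at most $d$.*

*Proof.* Put $K_0=1$ and $K_w=d^wK_{w-1}$. We prove the following assertion for almost every $S$, by induction on $w\le n$:

> If $\Lambda\subset\mathbb C^n$ lies in a translate of the complexification of a real $w$-dimensional subspace, and $\dim\operatorname{span}e(\Lambda)\le d$, then $|\Lambda|\le K_w$.

The case $w=0$ is immediate, and $w=n$ gives the lemma. Translating $\Lambda$ multiplies every $e(\lambda)$ by one invertible diagonal matrix, so we may ignore the translation.

Suppose the assertion first fails at $w$. On a non-null set of $S$, there are a real $w\times n$ matrix $B$ of rank $w$ and distinct $\mu_1,\dots,\mu_{K_w+1}\in\mathbb C^w$ such that

$$X=(e^{i\mu_k\cdot\bar s_j})_{k,j},\qquad\bar s_j=Bs_j,$$

has rank at most $d$. By Lemma 1, we may choose $B$ and the $\mu_k$ analytically on an open set $\Omega$ of configurations. We may also arrange that $X$ has constant rank, with a fixed nonzero minor of that size. Call the rows and columns of this minor *distinguished*. Shrink $\Omega$ so that the first $n+d$ points are $d$-spread.

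Let $\Psi(S)$ record $B$, the $\mu_k$ of the distinguished rows, and the $\bar s_j$ of the distinguished columns and the first $n+d$ columns. Its number of real coordinates is at most

$$wn+2wd+w(n+2d)=w(2n+4d)<wN.$$

Shrink $\Omega$ so that $\Psi$ has constant rank. Choose $S\in\Omega$ satisfying the assertion for $w-1$, and take a connected local fiber of $\Psi$ through $S$. Its dimension exceeds $(n-w)N$. Fixing $B$ and every $\bar s_j$ would leave at most $(n-w)N$ dimensions, so some $\bar s_j$ varies along this fiber.

Every $\mu_k$, however, is constant on the fiber. Restricted to the first $n+d$ columns, each row lies in the fixed span of the distinguished rows. The corresponding points $\bar s_j$ are fixed and $d$-spread in $\mathbb R^w$. Lemma 4 therefore confines $\mu_k$ to a discrete set.

The column space $\mathcal W$ of $X$ is consequently constant too. We obtain a nonconstant smooth curve $\gamma$ in $\mathbb R^w$ along which $x(v)=(e^{i\mu_k\cdot v})_k$ stays in $\mathcal W$.

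Let $U$ be the span of the tangent vectors of $\gamma$, and put $r=\dim U\ge1$. By the inverse function theorem, the sums $\gamma(\tau_1)+\dots+\gamma(\tau_r)$ cover a relatively open subset of a translate of $U$. At each such sum, $x$ is a coordinatewise product of $r$ vectors of $\mathcal W$. These products span at most $d^r$ dimensions.

Distinct exponentials on $U$ are linearly independent, so the $\mu_k$ have at most $d^r$ distinct restrictions to $U$. Those with a common restriction lie in a translate of the complexification of $U^\perp$. By induction, there are at most $K_{w-1}$ of them. Thus $K_w+1\le d^wK_{w-1}=K_w$, a contradiction. □

*Proof of Theorem 1.* The first assertion follows from Lemmas 5 and 6.

If $N<n+d$, choose $y\ne0$ such that $y\cdot z$ is constant on $\min(n,N)$ of the points. Then $y\cdot s_j$ takes at most $d$ values $c_l$. Choose a continuous, nowhere differentiable curve $\Gamma:\mathbb R\to\mathbb R^d$ with the vectors $\Gamma(c_l)$ linearly independent. Set $F(z)=\Gamma(y\cdot z)$, and let $M(t)$ send $\Gamma(c_l)$ to $\Gamma(c_l+y\cdot t)$. This pair has zero loss, but $F$ is not analytic on $Q'$. □

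### A.3 Proof of Theorem 2

We use a classical fact about a smooth submanifold $X$ of Euclidean space, with second fundamental form $\mathrm{II}$. Its *relative nullity space* at $x$ is $\{v\in T_xX:\mathrm{II}(v,\cdot)=0\}$. On any open set where these spaces have constant dimension, they are tangent to a foliation by open pieces of affine subspaces (Chern & Kuiper, 1952; Dajczer & Tojeiro, 2019, Chapter 1).

**Lemma 7 (Affine pieces of a difference set).** *Let $Y,Y'\subset\mathbb R^w$ be submanifolds of codimensions $c,c'$, and suppose subtraction has constant rank on $Y\times Y'$. Let $C$ be analytic on $\mathbb R^w$ and zero on $Y-Y'$. Then every point of $Y-Y'$ lies on an affine subspace of codimension at most $c+c'$ on which $C$ vanishes.*

*Proof.* Locally, the image $X$ of subtraction is a manifold with tangent space $TY+TY'$. It is parametrized by a submersion $(\alpha,\beta)\mapsto y(\alpha)-y'(\beta)$, whose mixed second derivatives vanish. Thus $\mathrm{II}(TY,TY')=0$. It follows that $TY\cap TY'$, which has dimension at least $w-c-c'$, lies in the relative nullity space.

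The nullity dimension is locally constant on a dense open subset of $X$. Through each point of that subset, $X$ contains an open piece of an affine subspace of codimension at most $c+c'$. By analyticity, $C$ vanishes on the whole affine subspace. Compactness of the Grassmannian extends this conclusion to every point of $X$. □

**Lemma 8 (Generic differences).** *Assume $d\ge2$ and (4). For almost every $S$, no nonzero trigonometric polynomial with at most $d$ terms vanishes at all differences $s_j-s_k$, $j\ne k$.*

*Proof.* Put

$$\varepsilon=\frac{2(n+3d)}N,\qquad\gamma=\varepsilon(1+8\ln d).$$

The *dimension* of a trigonometric polynomial will mean the affine dimension of its frequency set. We prove the following assertion for almost every $S$, by induction on $L$:

> A nonzero trigonometric polynomial with at most $d$ terms and dimension less than $2^L$ vanishes at $s_j-s_k$ for at most a fraction $L\gamma$ of the ordered pairs $j\ne k$.

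For $L=0$, the polynomial is a single exponential and has no zeros. Taking $L=\lceil\log_2d\rceil$ proves the lemma, since the dimension is at most $d-1$ and $L\gamma<1$ by (4).

*(i) An analytic family.* Suppose the assertion first fails at $L$. Multiply a counterexample by an exponential so that one frequency is zero. It then has the form $C(Bz)$. Here $B$ is a real $w\times n$ matrix of rank $w$, with $1\le w<2^L$, and $C$ is a trigonometric polynomial on $\mathbb R^w$.

By Lemma 1, we may fix $w$, the number of terms, and a set $\mathcal P$ containing more than a fraction $L\gamma$ of the pairs. We may then choose $\theta=(B,C)$ analytically on an open set $\Omega$, with

$$C(\bar s_j-\bar s_k)=0\quad\text{for }(j,k)\in\mathcal P,\qquad\bar s_j=Bs_j.\tag{9}$$

The parameter $\theta$ has at most $wn+wd+2d\le w(n+3d)$ real coordinates. For $J\subset\{1,\dots,N\}$, write $\bar s_J=(\bar s_j)_{j\in J}$. Shrink $\Omega$ so that all the maps $(\theta,\bar s_J)$ and $(\theta,\bar s_J,\bar s_j-\bar s_k)$ have constant rank.

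*(ii) Making most pairs independent.* This step adapts the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012), with ranks in place of entropies.

Let $r(J)$ be the rank of $(\theta,\bar s_J)$. For $j\notin J$, put

$$\Delta(j\mid J)=w-r(J\cup\{j\})+r(J).$$

This is a nonnegative integer. It is nondecreasing in $J$, because rank is submodular. Let $\Delta_m$ be its average over $|J|=m$ and $j\notin J$.

We have $r(\varnothing)\le w(n+3d)$. We also have $r(\{1,\dots,N\})\ge wN$, since fixing $B$ and all $\bar s_j$ leaves at most $(n-w)N$ dimensions. Telescoping along a random ordering gives

$$\sum_{m=0}^{N-1}\Delta_m\le w(n+3d).$$

Put $m_0=\lfloor N/2\rfloor$, so that $m_0\ge n\ge w$. Monotonicity gives $\Delta_{m_0}\le\varepsilon w$. Hence some $m<m_0$ satisfies

$$\Delta_m\le\varepsilon w,\qquad\Delta_{m+1}-\Delta_m\le\varepsilon.\tag{10}$$

Choose uniformly a set $J$ of size $m$ and distinct $j,k\notin J$. The pair $(j,k)$ is then uniform. The nonnegative integer $\Delta(j\mid J\cup\{k\})-\Delta(j\mid J)$ has mean at most $\varepsilon$, so it vanishes with probability at least $1-\varepsilon$. Call $(J,j,k)$ *good* if this integer vanishes and $(j,k)\in\mathcal P$. The probability of a good triple exceeds $L\gamma-\varepsilon$.

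*(iii) Vanishing partial sums.* Fix any $S\in\Omega$, and let $\Lambda\subset\mathbb R^w$ be the frequency set of its polynomial $C$. For a good triple, consider the local fiber of $(\theta,\bar s_J)$ through $S$.

On this fiber, $C$ is fixed. The points $\bar s_j$ and $\bar s_k$ sweep out manifolds $Y,Y'$ of codimensions $\Delta(j\mid J)$ and $\Delta(k\mid J)$. Goodness says that the rank of $(\bar s_j,\bar s_k)$ on the fiber is $\dim Y+\dim Y'$. Its image is therefore open in $Y\times Y'$.

After shrinking $Y$ and $Y'$, equation (9) allows us to apply Lemma 7. It gives a subspace $K\subset\mathbb R^w$ with

$$\dim K\le\Delta(j\mid J)+\Delta(k\mid J),\qquad C=0\ \text{ on }\ \bar s_j-\bar s_k+K^\perp.$$

Frequencies in different cosets of $K$ give independent exponentials on $K^\perp$. Thus the partial sum of $C$ over each coset of $K$ vanishes at $\bar s_j-\bar s_k$. The same follows for cosets of any subspace containing $K$.

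Put $K=0$ for triples that are not good. By (10), $\mathbb E\dim K\le2\varepsilon w$.

*(iv) One partial sum for most pairs.* For a subspace $U\subset\mathbb R^w$, let $\nu(U)$ be the number of its cosets meeting $\Lambda$. Put $\kappa=2\ln d/w$, and choose $U$ to minimize

$$\ln\nu(U)+\kappa\dim U.$$

Comparison with the zero subspace gives $\dim U\le w/2$. Comparison with $U+K$ gives

$$\nu(U+K)\ge\nu(U)e^{-\kappa\dim K}\ge\nu(U)(1-\kappa\dim K).$$

Among the $U$-cosets meeting $\Lambda$, call one *merged* if its $(U+K)$-coset contains another. At most $2(\nu(U)-\nu(U+K))$ are merged. A uniformly random such coset, chosen independently of the triple, is therefore merged with probability at most

$$2\kappa\,\mathbb E\dim K\le8\varepsilon\ln d.$$

If the triple is good and the coset is not merged, step (iii) shows that its partial sum vanishes at $\bar s_j-\bar s_k$. By averaging, one fixed coset has a partial sum that vanishes for more than a fraction

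$$L\gamma-\varepsilon-8\varepsilon\ln d=(L-1)\gamma$$

of the pairs. Composed with $B$, this partial sum is nonzero, has at most $d$ terms, and has dimension at most $w/2<2^{L-1}$. Such a polynomial exists for every $S\in\Omega$, contradicting the induction hypothesis. □

*Proof of Theorem 2.* By Theorem 1, $F$ agrees on $Q'$ with a vector $\widetilde F$ of exponential polynomials. Orthogonality of the predictor gives

$$\langle\widetilde F(s_j+t),\widetilde F(s_k+t)\rangle=\langle F(s_j),F(s_k)\rangle\tag{11}$$

on $Q_{R/2}$, and hence for all $t$. Taking $j=k$ shows that $\widetilde F$ is bounded. By Lemma 3,

$$\widetilde F(z)=\sum_{\lambda\in\mathbb R^n}a_\lambda e^{i\lambda\cdot z},$$

with finitely many nonzero $a_\lambda\in\mathbb C^d$. We claim that these vectors are mutually orthogonal for the Hermitian inner product, taken linear in its first argument.

Suppose not. Order $\mathbb R^n$ lexicographically, and let $\omega>0$ be the largest difference $\lambda-\mu$ with $\langle a_\lambda,a_\mu\rangle\ne0$. The coefficient of $e^{i\omega\cdot t}$ in (11) shows that the nonzero polynomial

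$$C(z)=\sum_\lambda\langle a_\lambda,a_{\lambda-\omega}\rangle e^{i\lambda\cdot z}$$

vanishes at every $s_j-s_k$.

Let $\Lambda$ be the frequency set of $C$, and consider the matrix $(\langle a_\lambda,a_{\mu-\omega}\rangle)_{\lambda,\mu\in\Lambda}$. Its diagonal entries are nonzero. Its entries with $\lambda>\mu$ vanish by maximality of $\omega$. It is therefore invertible, while its rank is at most $d$. Thus $|\Lambda|\le d$, contradicting Lemma 8.

Since $\widetilde F$ is real, $a_{-\lambda}=\overline{a_\lambda}$. For $\lambda\ne0$, orthogonality of these two vectors says that $\operatorname{Re}a_\lambda$ and $\operatorname{Im}a_\lambda$ are orthogonal and have equal length. The planes belonging to different pairs $\pm\lambda$ are orthogonal to one another and to $a_0$. An adapted orthonormal basis gives (5). □

*Proof of Corollary 1.* Any vector orthogonal to all the $\lambda_k$ is a direction along which $F$ is constant. Injectivity therefore forces the $\lambda_k$ to span $\mathbb R^n$, proving 1.

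Under zero Mean Overlap, the changes in $F(s_1)$ caused by distinct families $a,b$ are orthogonal. Differentiate this identity twice in each of the two displacements. By (5),

$$0=\langle\partial_a^2F(s_1),\partial_b^2F(s_1)\rangle=\sum_kr_k^2\lambda_{k,a}^2\lambda_{k,b}^2.$$

Every $\lambda_k$ thus has exactly one nonzero coordinate, proving 2. If $d\le2n+1$, there are at most $n$ planes, and spanning forces one for each family. □

*Proof of Corollary 2.* Suppose a sequence of such encoders has losses tending to zero but stays more than $\gamma$ from every encoder of the form (5). By Arzelà–Ascoli, a subsequence converges uniformly. The change in an inner product between training features is bounded by the sum of the two residual norms. The limit therefore preserves these inner products for almost every $t$, and by continuity for all $t\in Q_R$. It has zero loss in the orthogonal model, so Theorem 2 gives a contradiction. □

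### A.4 Proof of Theorem 3

In both cases $N>(n+1)d$, so almost every $S$ is $d$-spread. Apply Lemma 2 to the functions

$$1+\sum_{l=1}^dc_le^{i\lambda_l\cdot z},$$

with distinct nonzero $\lambda_l\in\mathbb C^n$. Any nonzero sum of at most $d+1$ exponentials takes this form after division by one of its terms. Thus, for almost every $S$, any $d+1$ vectors $e(\lambda)$ with distinct frequencies are independent. In particular, $|Z_V|\le d$.

Lemma 5 now gives a vector $\widetilde F$ of exponential polynomials extending $F|_{Q'}$. Let $\mathcal F$ denote its coordinate span, and let $\mathcal H$ be the span of all translates of $\mathcal F$. Every element of $\mathcal H$ is a solution, so

$$\operatorname{ev}(\mathcal H)\subset V=\operatorname{ev}(\mathcal F).$$

It suffices to show that $\operatorname{ev}$ is injective on $\mathcal H$. This gives $\mathcal F=\mathcal H$, and hence exact equivariance. Injectivity also shows that the $F(s_j)$ span $\operatorname{span}\widetilde F(\mathbb R^n)$. Comparing (2) and (3) then identifies $M(t)$ with $\rho(t)$ on that span for $t\in Q_{R/2}$.

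*Spherical model.* By analyticity, $\|\widetilde F\|$ is constant everywhere. By Lemma 3, $\mathcal H$ is spanned by pure exponentials. Their frequencies lie in $Z_V$, so there are at most $d$ of them and their evaluation vectors are independent.

*Linear model.* Suppose $\operatorname{ev}$ is not injective on $\mathcal H$. Then a nonzero exponential polynomial of order at most $d+1$ vanishes on $S$. This is immediate if $\dim\mathcal H\le d$. Otherwise, simultaneous triangularization of the translations gives an invariant subspace of dimension $d+1$, on which $\operatorname{ev}$ has a kernel.

We place all such functions in one holomorphic family. If $g$ has order $k$, the algebra

$$\mathcal A=\mathbb C[\partial_1,\dots,\partial_n]/\{p:pg=0\}$$

has dimension $k$. Its symmetric bilinear form $(p,p')=(pp'g)(0)$ is nondegenerate, since $g$ is analytic. Choose an orthonormal basis.

Multiplication by $b\in\mathcal A$ has matrix $T(b,\cdot,\cdot)$, where $T(p,p',p'')=(pp'p''g)(0)$ is a symmetric tensor. If $v,b_1,\dots,b_n$ represent $1,\partial_1,\dots,\partial_n$, Taylor's formula gives

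$$g(z)=v^\top\exp\Big(\sum_az_aT(b_a,\cdot,\cdot)\Big)v.$$

Pad with zeros to size $d+1$, and allow arbitrary symmetric $T$ and arbitrary $v,b_a$. This family has $\binom{d+3}{3}+(n+1)(d+1)$ complex parameters. Apply Lemma 2 on the open set where $g\not\equiv0$. For almost every $S$, no member vanishes on $S$, which proves injectivity. □

*Proof of Corollary 3.* If a training latent satisfies $F(s)=\widetilde F(s)$, then

$$F(s+t)=M(t)\widetilde F(s)=\widetilde F(s+t)\qquad(t\in Q_{R/2}).$$

For an adjacent latent with $s+t=s'+t'$, this gives $M(t')F(s')=\widetilde F(s'+t')=M(t')\widetilde F(s')$. Invertibility yields $F(s')=\widetilde F(s')$. Induct along the chain. □

### A.5 Proof of Theorem 4

In each case we construct a real-analytic encoder whose real coordinate span $\mathcal F$ is not translation invariant. By Appendix A.1 and the identity theorem, it is not exactly equivariant. Unused feature coordinates are set to zero.

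**Orthogonal model.** Divide $S$ into $k$ groups of at most $\lfloor n/2\rfloor$ points. For each of the $q=k(k-1)/2$ pairs of groups, choose $\lambda_l\ne0$ such that $\lambda_l\cdot z$ is constant on their union. Rescale these vectors and choose $\omega$ so that $\omega,\lambda_1,\dots,\lambda_q$ are linearly independent over $\mathbb Q$.

Split the $3^q$ coordinates of

$$\Phi(z)=\bigotimes_{l=1}^q\big(1,\cos(\lambda_l\cdot z),\sin(\lambda_l\cdot z)\big)$$

into $\Phi_+$ and $\Phi_-$, according to whether they have an even or odd number of nonconstant factors. Then $\langle\Phi_\pm(z),\Phi_\pm(z')\rangle=G_\pm(z-z')$, where

$$2G_\pm(v)=\prod_l\big(1+\cos(\lambda_l\cdot v)\big)\pm\prod_l\big(1-\cos(\lambda_l\cdot v)\big).$$

The second product vanishes at zero and at every difference of training latents. Set

$$F(z)=\big(\cos(\omega\cdot z)\Phi_+(z),\ \sin(\omega\cdot z)\Phi_-(z)\big).$$

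For $s,s'\in S$,

$$\langle F(s+t),F(s'+t)\rangle=\cos(\omega\cdot(s-s'))\,G_+(s-s').$$

This is independent of $t$, so an orthogonal zero-loss predictor exists. The only coordinate of $F$ containing the frequencies $\pm\omega$ is $\cos(\omega\cdot z)$. Thus $\mathcal F$ contains this function but not its translate $\sin(\omega\cdot z)$.

**A common construction.** For the other two models, it suffices to find $g$ vanishing on $S$ such that $\mathcal F+\mathbb Rg$ is translation invariant but $\mathcal F$ is not. Invariance gives

$$F(z+t)=M(t)F(z)+g(z)v(t)$$

for some matrix $M(t)$ and vector $v(t)$. Restricting to $S$ gives (2).

**Spherical model.** Put $m=\lfloor d/2\rfloor-1$, and translate so that $s_1=0$. Consider

$$g(z)=\sum_{l=1}^m2^l\sin(\lambda_l\cdot z).$$

The map $(\lambda_l)_l\mapsto(g(s_j))_{j\ge2}$ is continuous and odd from $\mathbb S^{mn-1}$ to $\mathbb R^{N-1}$. Since $N\le mn$, the Borsuk–Ulam theorem gives a zero.

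At this zero, choose a nonzero frequency $\omega$ among the $\lambda_l$, and write $\vartheta=\omega\cdot z$. The coefficient of $\sin\vartheta$ in $g$ is a signed sum of distinct powers of two, so it is nonzero. Define

$$F(z)=\Big(1,\ \cos\vartheta,\ \cos2\vartheta-\tfrac14,\ \sin2\vartheta,\ \big(\cos(\lambda_l\cdot z),\sin(\lambda_l\cdot z)\big)_{\lambda_l\ne\pm\omega}\Big).$$

There are at most $2m+2\le d$ coordinates. The norm is constant, because

$$\cos^2\vartheta+(\cos2\vartheta-\tfrac14)^2+\sin^22\vartheta=\tfrac{25}{16}.$$

The span $\mathcal F$ contains $\cos\vartheta$ but not $\sin\vartheta$, whereas $\mathcal F+\mathbb Rg=\mathcal F+\mathbb R\sin\vartheta$ is translation invariant.

**Linear model.** Since $N<\binom{n+3}{3}$, some nonzero real polynomial $g$ of degree at most three vanishes on $S$. Let $\mathcal H$ be the span of $g$ and all its derivatives. It lies in the span of $g$, its $n$ first derivatives, and the affine functions. Thus $2\le\dim\mathcal H\le2n+2$. This small derivative space also underlies the cactus-rank bound of Bernardi & Ranestad (2013).

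Choose a hyperplane $\mathcal F\subset\mathcal H$ containing neither $g$ nor $1$, and take a basis of it as the coordinates of $F$. There are at most $2n+1\le d$ of them, and $\mathcal F+\mathbb Rg=\mathcal H$ is translation invariant. Every nonzero translation-invariant space of polynomials contains $1$, so $\mathcal F$ is not translation invariant. □
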